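# Asymptotic Bayes risk of multitask learning on Gaussian mixture with as many tasks as dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian mixture model of Nguyen and Couillet, a fixed number of uncorrelated tasks are of no use to each other. We compute the asymptotic Bayes risk of this model when the number of labeled tasks may be comparable to the dimension, or larger. The fixed point equations survive with one change: an identity matrix is multiplied by an explicit random scalar. It follows that unrelated tasks do help, and that they lower the threshold of unsupervised learning. Beyond a sharp phase transition, they allow a task to be learned by elimination, at a vanishing sampling ratio. In the supervised case, a closed-form singular value shrinkage attains the Bayes risk.

## 1 INTRODUCTION

Multitask learning usually relies on similarity between tasks, but knowing that tasks are dissimilar is also information (Romera-Paredes et al., 2012). Nguyen and Couillet (2023) recall this idea before introducing a model of $T$ Gaussian mixtures in $\mathbb R^D$ whose centers have a known Gram matrix $C$. Their formula for the Bayes risk shows no such effect: when $C=I$, learning the tasks together is no better than learning them separately.

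We ask how many unrelated tasks it takes to help, and by how much they then help. Their derivation replaces the uniform law on configurations with Gram matrix $C$ by a Gaussian law. This is harmless for fixed $T$. When $T$ is of order $D$, it discards a number of constraints comparable to the number of unknowns. We solve the model without this replacement.

**Contributions and related works.**

First, we prove a formula for the Bayes risk of finitely many semi-supervised target tasks, learned together with any number of labeled source tasks. Correlations, sample sizes and noise levels are arbitrary, subject to one norm bound. The formula contains those of Lelarge and Miolane (2019) for one task and of Nguyen and Couillet (2023) for fixed $T$, with positive label fractions. Rigorous results for related models of fixed rank are given by Reeves (2020).

Second, we find a phase transition that has no counterpart for fixed $T$ and occurs even when all the data are labeled. We also compute how unrelated sources move the unsupervised transition.

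Finally, we give an optimal algorithm for labeled data. It comes from our main technical result, the exact Bayes error in each direction for the high-dimensional orthogonal Procrustes problem with a general design. The closest earlier works are Troiani et al. (2022) and Pourkamali and Macris (2024), who denoise matrices whose law is invariant under rotations on both sides. Here that invariance requires the matrix $K$ below to be a multiple of a projection, as for uncorrelated tasks with identical parameters. It does not cover general correlations, or a target that differs from its sources, which is how both transitions arise.

Several of our tools are known. Lemma 5.2 is a deterministic equivalent of the kind studied by Hachem et al. (2007), and reading overlaps from such equivalents follows Ledoit and Péché (2011). Identity (11) is the Schwinger–Dyson equation of the matrix integral of Gross and Witten (1980) and Brézin and Gross (1980), for the orthogonal group. Unlabeled data are handled by the Hamilton–Jacobi method (Mourrat, 2021; Chen et al., 2022). The new step is the explicit solution in Section 5.

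**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Phi$ is the standard normal distribution function. We put $F(q)=\mathbb E\tanh(q+\sqrt q Z)$ with $Z\sim\mathcal N(0,1)$. This function is increasing and concave (Deshpande et al., 2017), with $F(0)=0$ and $F'(0)=1$.

## 2 MODEL

The number of tasks $T$ may depend on $D$. Let $C$ be a correlation matrix of rank at most $D$, and fix unit vectors $a_1,\dots,a_T\in\mathbb R^D$ with Gram matrix $C$. The centers are $U_t=Oa_t$, where $O$ is uniform on the orthogonal group. This is the prior of Nguyen and Couillet. Task $t$ has $N_t=\alpha_tD$ data points
$$Y_{ti}=V_{ti}U_t+\sigma_tZ_{ti},$$
with independent uniform signs $V_{ti}$ and standard Gaussian vectors $Z_{ti}$. Its signal to noise ratio is $\lambda_t=\sigma_t^{-2}$. All parameters are known.

The first $r$ tasks are the *targets*, with $r$ fixed. For a target, $\lambda_t$ is fixed, $\alpha_t$ has a finite positive limit, and each label is revealed independently with fixed probability $\eta_t\in(0,1]$. The other tasks are the *sources*. They are fully labeled ($\eta_t=1$), and their parameters may depend on $D$. Put
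$$K_0=\sum_{t>r}\alpha_t\lambda_t\,a_ta_t^\top .$$

**Assumption.** $\|K_0\|$ is bounded, and the empirical law of the $D$ eigenvalues of $K_0$ converges to a law $\nu$.

The *Bayes risk* of a task is the least probability of misclassifying a fresh point of that task, given the data of all tasks. Declaring one source to be a target with $\eta_t=1$ does not change $\nu$.

## 3 RESULTS

Two definitions are needed to state the formula. Lemmas 5.2 and A.1 justify them.

**Definition 3.1.** Let
$$m(z)=\int\frac{d\nu(k)}{k+z},\qquad X(z)=z^2\big(1-m(z)\big),$$
with $m(0)=\infty$ allowed. For $x>0$, let $\ell(x)$ be the unique positive solution of $X(\ell)=x$, and put $\ell(0)=\ell(0+)$.

**Definition 3.2.** For $\tau>0$, the equation $X(z)=-\tau$ has exactly two roots $z_1,z_2$ with positive real part, counted with multiplicity. We order them so that $\operatorname{Im}z_1\ge0$. Let $\rho$ be the probability measure on $[0,\infty)$ with
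$$\int\frac{d\rho(x)}{x+\tau}=\frac1{z_1}+\frac1{z_2}.$$
The *ridge* is the random variable $\Lambda=\ell(x)$ with $x\sim\rho$. The *overlap function* is
$$\psi(k)=1-\mathbb E\,\frac1{k+\Lambda},\qquad k\ge0 .$$

**Result.** *i) As $D\to\infty$, the Bayes risk of each target $t$ is $1-\Phi(\sqrt{q_{ut}})+o(1)$, where $(q_{ut},q_{vt})_{t\le T}$ is the unique nonnegative solution of*
$$q_{ut}=\big[M-\mathbb E\,M(\Lambda I+\Gamma M)^{-1}\big]_{tt},\qquad q_{vt}=\eta_t+(1-\eta_t)F(q_{ut}),\tag{1}$$
*with $M=(\sqrt{\lambda_s\lambda_t}\,C_{st})_{s,t}$ and $\Gamma=\operatorname{diag}(\alpha_tq_{vt})$.*

*ii) The ridge satisfies*
$$\mathbb E\,\Lambda^{-1}=\min\{1,m(0)\}.\tag{2}$$

*Remark 3.1.* With $K=\sum_t\alpha_t\lambda_tq_{vt}\,a_ta_t^\top$, the first equation reads $q_{ut}=\lambda_t\,a_t^\top\psi(K)a_t$. Indeed, if $B$ has columns $\sqrt{\lambda_t}a_t$, then $M=B^\top B$ and $(\Lambda I+K)B=B(\Lambda I+\Gamma M)$.

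*Remark 3.2.* It matters that $C$ is the actual Gram matrix. For Gaussian centers with covariance $C/D$, each inner product is within $O(D^{-1/2})$ of its entry in $C$. Yet with labeled data the posterior mean is then linear, and its overlap is given by (1) with $\Lambda=1$.

As a check, take $\nu=\delta_0$. Then $X(z)=z^2-z$, $\rho=\delta_0$ and $\Lambda=1$, so (1) becomes the system of Nguyen and Couillet. Under the Assumption, $\nu=\delta_0$ is equivalent to $\sum_t\lambda_tN_t=o(D^2)$. Appendix C has further checks.

## 4 CONSEQUENCES

The corollaries below are proved in Appendix B. Limits in the parameters are taken after $D\to\infty$.

### 4.1 Supervised learning

When all tasks are labeled, the following algorithm attains the asymptotic Bayes risk of every target.

1. Compute $\bar Y_t=N_t^{-1}\sum_iV_{ti}Y_{ti}$ and
$$J=\sum_t\alpha_t\lambda_t\,\bar Y_ta_t^\top,\qquad K=\sum_t\alpha_t\lambda_t\,a_ta_t^\top .$$
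2. Form $\tilde O$ by replacing each nonzero singular value $s$ of $J$ by $s/z$, where $z>0$ solves
$$z^2\Big(1-\frac1D\operatorname{Tr}(K+zI)^{-1}\Big)=s^2 .$$
3. Classify a new point of task $t$ by $\operatorname{sgn}\langle Y_{\rm new},\tilde Oa_t\rangle$.

The risk of this rule does not depend on $O$, so the rule is also asymptotically minimax over configurations with Gram matrix $C$.

**Corollary 4.1.** *Let $\bar k\ge0$ solve $\bar k^2+\bar k=\int(k^2+k)\,d\nu$. For all $k>0$,*
$$\frac k{1+k}\le\psi(k)\le\frac{k+\bar k}{1+k+\bar k}.$$
*If $\nu\ne\delta_0$, the first inequality is strict, and the system with $\Lambda=1$ overestimates the Bayes risk of every target by a margin bounded away from zero.*

For example, let $C=I$, $T/D\to\gamma\in(0,1]$, and $\alpha_t\lambda_t=\kappa$ for all $t$. Then $q_{ut}\to\lambda_t\psi(\kappa)$ and $\bar k\le\kappa$. So the unrelated tasks always help, but never by more than doubling the data would. For large $\kappa$, they multiply the effective sample size by $1/(1-\gamma/2)$ (Appendix C).

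### 4.2 Learning by elimination and phase transition

**Corollary 4.2.** *Let there be one target, uncorrelated with every source. As $\alpha_1\to0$, its Bayes risk tends to*
$$1-\Phi\Big(\sqrt{\lambda_1\big(1-m(0)\big)_+}\Big).$$
*This is less than $1/2$ if and only if $\int k^{-1}d\nu(k)<1$.*

With $D-1$ mutually uncorrelated sources of strength $\alpha_t\lambda_t=\kappa$, the limiting overlap is $\lambda_1(1-1/\kappa)_+$. The center of the target is the one direction that the sources do not use. That direction can be located in part when $\kappa>1$. For $\kappa\le1$ the limiting risk is that of a random guess.

### 4.3 Unsupervised limit

Suppose the targets are uncorrelated with the sources and have fixed correlations among themselves. Let $R=(\sqrt{\alpha_s\alpha_t}\lambda_s\lambda_tC_{st}^2)_{s,t\le r}$. Without sources, Nguyen and Couillet locate the transition at $\|R\|=1$.

**Corollary 4.3.** *Put $\chi=\mathbb E\Lambda^{-2}$ if $m(0)\ge1$, and $\chi=\infty$ otherwise. Let $\eta_1,\dots,\eta_r\to0$. If $\chi\|R\|<1$, the risk of every target tends to $1/2$. If $\chi\|R\|>1$, the risk of some target stays bounded away from $1/2$. Moreover, $\chi>1$ unless $\nu=\delta_0$.*

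Thus sources to which no target is connected shrink the impossible region. When $m(0)<1$, they remove it.

## 5 SPECTRAL ARGUMENT

With labeled data, the posterior density of $O$ is proportional to $\exp(D\operatorname{Tr}O^\top J)$, with $J$ as in Section 4.1. In law,
$$J=OK+ZK^{1/2},\qquad Z_{ij}\overset{iid}{\sim}\mathcal N(0,1/D).\tag{3}$$
In this section, $K$ is any sequence of positive semidefinite matrices with bounded norm and limiting spectral law $\nu$. Define
$$f(x)=\frac{\sqrt x}{\ell(x)}\le1,\qquad h(x)=\frac x{\ell(x)},\qquad f(0)=h(0)=0.$$
Write the singular value decomposition as $J=\sum_i\sqrt{x_i}\,u_iv_i^\top$, and put
$$\hat O=\mathbb E[O\mid J],\qquad\tilde O=\sum_if(x_i)\,u_iv_i^\top .$$

**Proposition 5.1.** *Let $a$ be a sequence of unit vectors with $K\succeq\delta aa^\top$ for a fixed $\delta>0$. Then each of*
$$\mathbb E\|\hat Oa\|^2,\qquad\langle Oa,\tilde Oa\rangle,\qquad\|\tilde Oa\|^2$$
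*equals $a^\top\psi(K)a+o(1)$ in $L^1$. Moreover, $D^{-1}\mathbb E\|\hat O\|_F^2\to\int\psi\,d\nu$.*

We may take $K=\operatorname{diag}(k_j)$. When computing the law of $(J^\top J,O^\top J)$ we may also take $O=I$. There is a constant $L$ such that $\|J\|^2\le L$ outside an exponentially unlikely event.

Let $g$ be smooth with compact support, or let $g(x)=1/(x+\tau)$. Then $g(J^\top J)$ and $Jg(J^\top J)$ are blocks of Lipschitz functions of the symmetric matrix $\left(\begin{smallmatrix}0&J\\J^\top&0\end{smallmatrix}\right)$, so they are Lipschitz in $J$ for the Frobenius norm. The Gaussian Poincaré inequality gives, uniformly over unit vectors $a$,
$$\operatorname{Var}\big(a^\top g(J^\top J)a\big)+\operatorname{Var}\big(a^\top O^\top Jg(J^\top J)a\big)=O(1/D).\tag{4}$$

**Lemma 5.2.** *For $\tau>0$, the equation $X(z)=-\tau$ has exactly two roots $z_1,z_2$ with positive real part. They are real or conjugate. Put $\Delta(k)=(k+z_1)(k+z_2)$ and $G=(J^\top J+\tau I)^{-1}$. Uniformly in $j$,*
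$$\mathbb EG_{jj}=\frac{z_1z_2}{\tau\Delta(k_j)}+o(1),\qquad\mathbb E(O^\top JG)_{jj}=\frac{k_j}{\Delta(k_j)}+o(1).\tag{5}$$
*The averages of these quantities over $j$ tend to $1/z_1+1/z_2$ and $1-\tau/(z_1z_2)$, respectively.*

*Proof.* Take $O=I$. Put $g_j=\mathbb EG_{jj}$, $o_j=\mathbb E(JG)_{jj}$, $\bar g=D^{-1}\sum g_j$ and $b=D^{-1}\sum k_jg_j$. Gaussian integration by parts gives
$$o_j=k_jg_j-\tfrac1D\mathbb E\big[\operatorname{Tr}(KG)(JG)_{jj}+(JGKG)_{jj}\big],$$
$$1-\tau g_j=\mathbb E(J^\top JG)_{jj}=k_jo_j+\tfrac{k_j}D\mathbb E\big[\tau\operatorname{Tr}(G)G_{jj}-(GJ^\top JG)_{jj}\big].$$
The norms of $G$ and $JG$ are bounded. By (4), up to errors $O(D^{-1/2})$,
$$(1+b)o_j=k_jg_j,\qquad1-\tau g_j=k_jo_j+\tau\bar gk_jg_j .$$
Pass to a subsequence along which $\tau(1+b)\to p$ and $\tau(1+b)\bar g\to c$. Both limits are positive. Solving the two equations gives $g_j=p/(\tau\Delta(k_j))+o(1)$ and $o_j=k_j/\Delta(k_j)+o(1)$, where for now $\Delta(k)=k^2+ck+p$. The definitions of $\bar g$ and $b$ then yield
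$$\int\frac{d\nu}{\Delta}=\frac{\tau c}{p^2},\qquad\int\frac{k\,d\nu}{\Delta}=1-\frac\tau p .\tag{6}$$
Integrate the algebraic identity
$$\frac{k^2\Delta(-z)}{(k+z)\Delta(k)}=\frac{z^2}{k+z}+\frac{pk-pz-ckz}{\Delta(k)}$$
against $\nu$ and use (6). We obtain the factorization
$$X(z)+\tau=(z^2-cz+p)\Big(1-\int\frac{k^2\,d\nu(k)}{(k+z)\Delta(k)}\Big).$$
For $\operatorname{Re}z>0$, the last integral has modulus at most $1-\tau/p<1$. The roots in this half-plane are therefore exactly the two roots of $z^2-cz+p$. Hence $c=z_1+z_2$ and $p=z_1z_2$ do not depend on the subsequence, and all the claims follow. ∎

The functions $1/(x+\tau)$ span a dense subspace of $C_0([0,\infty))$. Any value $k\ge0$ can be made an eigenvalue of $K$ without changing $\nu$. So there are compactly supported probability measures $\rho_k$ and signed measures $\mu_k$ such that, for $g\in C_0$ and uniformly in $j$,
$$\mathbb E\,g(J^\top J)_{jj}=\int g\,d\rho_{k_j}+o(1),\qquad\mathbb E\big(O^\top Jg(J^\top J)\big)_{jj}=\int g\,d\mu_{k_j}+o(1).\tag{7}$$
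Their transforms are given by (5), and $\rho=\int\rho_k\,d\nu(k)$ is the limiting spectral law of $J^\top J$. By (3), $\rho_k$ has mean $k^2+k$. By Cauchy–Schwarz, $|\mu_k|([0,\varepsilon))\le\sqrt\varepsilon$.

The model is solvable because the density of $\mu_k$ with respect to $\rho_k$ does not depend on $k$ and is explicit.

**Lemma 5.3.** *i) $\mu_k=h\rho_k$ for all $k\ge0$.*

*ii) For $k>0$ we have $\rho_k(\{0\})=0$ and*
$$\int f^2d\rho_k=\psi(k)=\frac k\pi\int_0^\infty\frac{\operatorname{Im}z_1}{|z_1|^2|k+z_1|^2}\,d\tau .\tag{8}$$
*Moreover, (2) holds.*

*iii) For $x>0$,*
$$\int\frac{h(x)-h(y)}{x-y}\,d\rho(y)=1-\frac{h(x)^2}x .\tag{9}$$
*If $\int|y-x|^{-1}d\rho(y)<\infty$, then $S(x):=\int(y-x)^{-1}d\rho(y)\le2/\ell(x)$.*

*Proof.* By Lemma A.1, $\ell$ is analytic off $(-\infty,0]$. It continues from above through each point $-\tau<-1/4$, where it takes the value $z_1$. Analytic identities checked at these points therefore hold in the upper half-plane.

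i) We have $1-z_1z_2/\Delta(k)-z_1k/\Delta(k)=k/(k+z_1)$. By (5), this extends to
$$\int\frac{y\,d\rho_k(y)}{y-x}-\ell(x)\int\frac{d\mu_k(y)}{y-x}=\frac k{k+\ell(x)} .$$
Hence the Stieltjes transform of the real measure $y\,d\rho_k-\ell(y)\,d\mu_k$ is
$$\frac k{k+\ell(x)}-\int\frac{\ell(y)-\ell(x)}{y-x}\,d\mu_k(y).$$
This is analytic and real on $(0,\infty)$, so the measure vanishes there. Neither $\mu_k$ nor $h\rho_k$ charges $0$.

ii) By (5),
$$\rho_k([0,\tau])\le2z_1z_2/k^2,\tag{10}$$
which tends to zero with $\tau$ by Lemma A.1(iv). By i), $\int f^2d\rho_k=\int\ell^{-1}d\mu_k$. Inserting the representation (17) of $1/\ell$ gives the last expression in (8). Representation (17) also gives
$$\mathbb E\frac1{k+\Lambda}=\frac1\pi\int_0^\infty\frac{\operatorname{Im}z_1}{|k+z_1|^2}\,\frac{2\operatorname{Re}z_1}{|z_1|^2}\,d\tau .$$
The sum of these two quantities is the total mass of the positive measure
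$$\frac{\operatorname{Im}z_1}{\pi k}\Big(\frac1{|z_1|^2}-\frac1{|k+z_1|^2}\Big)d\tau .$$
By (17), the integral of $1/(x+\tau)$ against this measure is $1/[\ell(x)(k+\ell(x))]$. This is asymptotic to $1/x$ as $x\to\infty$, so the mass is one. This proves (8).

As $k\downarrow0$, $\rho_k$ concentrates near $0$ and has no atom there. Thus $\psi(0+)=f(0+)^2=(1-m(0))_+$, which is (2) by monotone convergence.

iii) Put $w=S-1/\ell$. At $x=-\tau<-1/4$ we have $w=1/z_2$, and $\operatorname{Im}w>0$ in the upper half-plane. By i) and Lemma 5.2, in that half-plane
$$\int\frac{h(y)\,d\rho(y)}{y-x}=1+\frac{x\,w(x)}{\ell(x)},\qquad X\big(1/w(x)\big)=x .$$
Subtract $h(x)S(x)$ from the first identity and let $x$ approach the positive axis to get (9). Under the integrability condition, $w(x+i\varepsilon)\to w(x)$. If $w(x)>0$, the second identity forces $1/w(x)=\ell(x)$. In all cases $w(x)\le1/\ell(x)$. ∎

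These identities only control averages over many singular values. A single target may depend on isolated singular values, so we need a bound for each of them.

**Lemma 5.4.** *We have $\hat O=\sum_if_iu_iv_i^\top$ with $0\le f_i\le1$. For every $\varepsilon>0$, $\max_{i:\,x_i\ge\varepsilon}(f_i-f(x_i))_+\to0$ in probability.*

*Proof.* Put $s_i=\sqrt{x_i}$. Given $J$, the orthogonal matrix $W_{ij}=u_i^\top Ov_j$ has density proportional to $\exp(D\sum s_iW_{ii})$. This law is invariant under transposition and under conjugation by diagonal sign matrices. Hence its mean is a diagonal matrix $\operatorname{diag}(f_i)$, and $p_{ij}=\mathbb E[W_{ij}^2\mid J]$ is symmetric. Pairing $W$ with the matrix whose row $i$ is negated shows that $f_i\ge0$.

Consider the infinitesimal rotation $\dot W_{i\cdot}=W_{j\cdot}$, $\dot W_{j\cdot}=-W_{i\cdot}$. The derivative of the exponent is $D(s_iW_{ji}-s_jW_{ij})$. Integrating by parts against $s_iW_{ji}+s_jW_{ij}$, and writing $h_i=s_if_i$, we get
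$$h_i-h_j=D(x_i-x_j)\,p_{ij},\qquad\text{where }\ \sum_{j\ne i}p_{ij}\le1-f_i^2 .\tag{11}$$

Next, $D^{-1}\sum_jh_jg(x_j)=\mathbb E[D^{-1}\operatorname{Tr}O^\top Jg(J^\top J)\mid J]$. By (4), (7) and Lemma 5.3(i),
$$D^{-1}\sum_j\delta_{x_j}\to\rho,\qquad D^{-1}\sum_jh_j\delta_{x_j}\to h\rho$$
in probability. Every subsequence has a further one along which these limits hold almost surely and $\|J\|^2\le L$ eventually. Fix such a realization. Suppose that along some sequence of indices, $x_i\to x>0$ and $h_i\to\theta>h(x)$.

Let $\omega$ be continuous with values in $[0,1]$. If $\omega$ is supported within distance $\varepsilon'$ of $x$, then (11) gives $|\int\omega\,(\theta-h)\,d\rho|\le\varepsilon'$. Hence $\rho(\{x\})=0$. If $\omega$ vanishes near $x$, then (11) gives
$$0\le\int\omega(y)\,\frac{\theta-h(y)}{x-y}\,d\rho(y)\le1-\frac{\theta^2}x .$$
So the fraction is nonnegative $\rho$-almost everywhere, and by monotone convergence the bound holds with $\omega=1$. Subtract (9), whose integrand is bounded. We find that $|x-y|^{-1}$ is $\rho$-integrable and that
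$$-(\theta-h(x))\,S(x)\le-\frac{\theta^2-h(x)^2}x .$$
Thus $S(x)\ge(\theta+h(x))/x>2/\ell(x)$, which contradicts Lemma 5.3(iii). ∎

*Proof of Proposition 5.1.* Testing $K\succeq\delta aa^\top$ on a spectral projection of $a$ gives
$$\sum_{j:\,k_j\le\varepsilon'}a(j)^2\le\varepsilon'/\delta,\tag{12}$$
where $a(j)$ are the coordinates of $a$. The matrices $\mathbb Eg(J^\top J)$ and $\mathbb E\,O^\top Jg(J^\top J)$ are diagonal, by invariance under conjugation by sign matrices.

Let $P_\varepsilon$ project on the vectors $v_i$ with $x_i<\varepsilon$. By (7), (10) and (12), both $\mathbb E\|P_\varepsilon a\|^2$ and $\sum_ja(j)^2\rho_{k_j}([0,\varepsilon])$ vanish when $D\to\infty$ and then $\varepsilon\to0$.

Let $g$ be $1/\ell$ times a smooth cutoff that equals $1$ on $[\varepsilon,L]$ and has compact support in $(0,\infty)$. When $\|J\|^2\le L$,
$$\|\tilde Oa-Jg(J^\top J)a\|\le\|P_\varepsilon a\|.$$
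Apply (4) and (7) to $g$ and to $xg^2$. Since $\int\ell^{-1}d\mu_k=\int f^2d\rho_k=\psi(k)$ for $k>0$, the two claims on $\tilde O$ follow.

For $\hat O$, expanding $\mathbb E\|\hat Oa-\tilde Oa\|^2\ge0$ and using Lemma 5.4 gives
$$2\mathbb E\langle Oa,\tilde Oa\rangle-\mathbb E\|\tilde Oa\|^2\le\mathbb E\|\hat Oa\|^2\le\mathbb E\|\tilde Oa\|^2+\mathbb E\|P_\varepsilon a\|^2+o(1).$$
This proves the claim on $\hat Oa$.

For the last claim, sum over the coordinate vectors $e_j$. Those with $k_j\ge\delta$ are covered. If $k_j<\delta$, raising $k_j$ to $\delta$ adds information and preserves $\nu$, so $\mathbb E\|\hat Oe_j\|^2\le\psi(\delta)+o(1)$. These estimates are uniform in $j$, since they hold along every sequence. The limiting error is at most $\psi(\delta)\nu([0,\delta])$. It vanishes as $\delta\to0$, because $\nu(\{0\})>0$ implies $m(0)=\infty$ and hence $\psi(0)=0$. ∎

## 6 PROOFS

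Part ii) of the Result was proved in Lemma 5.3. We now prove part i).

### 6.1 Fixed point equations

**Existence and uniqueness.** For $\xi\in(0,\infty)^r$ and $t\le r$, put
$$K(\xi)=K_0+\sum_{s\le r}\xi_sa_sa_s^\top,\qquad\Psi_t(\xi)=1-\mathbb E\,a_t^\top(K(\xi)+\Lambda I)^{-1}a_t,\qquad A_t=\lambda_tF(\lambda_t\Psi_t).$$
Matrix inversion is decreasing and convex on positive definite matrices. So $\Psi_t$ and $A_t$ are bounded, nonnegative, nondecreasing and concave. With $\xi_t=\alpha_t\lambda_tq_{vt}$, system (1) is equivalent to
$$\xi_t=\kappa_t+\beta_tA_t(\xi),\qquad t\le r,\tag{13}$$
at $\kappa_t=\alpha_t\lambda_t\eta_t$ and $\beta_t=\alpha_t(1-\eta_t)$.

For any $\beta\in[0,\infty)^r$ and $\kappa\in(0,\infty)^r$, monotone iteration gives a solution of (13). Suppose $\xi,\xi'$ are two solutions with $\theta=\min_t\xi_t/\xi'_t<1$. Concavity gives $\xi_t\ge\kappa_t+\theta\beta_tA_t(\xi')>\theta\xi_t'$ for all $t$, a contradiction. So the solution $\xi(\beta,\kappa)$ is unique.

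By concavity again, the nonnegative matrix $N=(\beta_t\partial_sA_t)_{t,s}$ satisfies $N\xi\le\xi-\kappa$. Its spectral radius is therefore less than one. Hence $\xi(\beta,\kappa)$ is $C^1$ and nondecreasing in $\kappa$.

The functions $\Psi_t$ depend on $D$. Their derivatives of each order are locally bounded, uniformly in $D$, because $|a_s^\top(K(\xi)+\Lambda I)^{-1}a_t|\le1/\min\xi$. It suffices to prove the Result along a subsequence of any given subsequence. We may thus assume that the $\Psi_t$ converge locally uniformly with all their derivatives. From now on, $\Psi$, $A$ and $\xi$ refer to the limit. By uniqueness, the solutions at finite $D$ converge to $\xi$.

**Enriched model.** Let $\mathcal D(\beta,\kappa)$ consist of the source data and, for each target $t$, of $\lfloor\beta_tD\rfloor$ unlabeled points and the path
$$\Xi_t(s)=s\sqrt D\,U_t+B_t(s),\qquad0\le s\le\kappa_t,$$
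where the $B_t$ are independent Brownian motions. Observing $n$ labeled points of task $t$ is equivalent to observing this path up to time $\lambda_tn/D$.

Let $\hat U_t$ and $\Sigma_t$ be the posterior mean and covariance of $U_t$, and let $Q_t=\mathbb E\|\hat U_t\|^2$. Given the sources, the likelihood ratio of the target data against pure noise is
$$\mathcal Z=\int\prod_{t\le r}\Big[e^{\sqrt D\langle\Xi_t(\kappa_t),O'a_t\rangle-D\kappa_t/2}\prod_ie^{-\lambda_t/2}\cosh\big(\lambda_t\langle Y_{ti},O'a_t\rangle\big)\Big]\,dP(O'\mid\text{sources}).$$
Put $\varphi_D=D^{-1}\mathbb E\log\mathcal Z$. As $\kappa_t$ varies, the filtering equations (Liptser and Shiryaev, 2001) read
$$d\log\mathcal Z=\tfrac D2\|\hat U_t\|^2d\kappa_t+\sqrt D\langle\hat U_t,d\tilde B\rangle,\qquad d\hat U_t=\sqrt D\,\Sigma_t\,d\tilde B,\tag{14}$$
with $\tilde B$ a Brownian motion. Therefore
$$\partial_{\kappa_t}\varphi_D=\tfrac12Q_t,\qquad\partial_{\kappa_t}Q_t=D\,\mathbb E\|\Sigma_t\|_F^2,\qquad\int_0^\infty\mathbb E\|\Sigma_t\|_F^2\,d\kappa_t\le\frac1D .\tag{15}$$

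One more unlabeled point of task $t$ raises $\mathbb E\log\mathcal Z$ by the expected Kullback–Leibler divergence between its predictive law and noise. This lies in $[0,\lambda_t/2]$. So along a subsequence, $\varphi_D$ converges locally uniformly to a Lipschitz function $\varphi$ that is convex in each $\kappa_t$. Proposition 5.1 gives $\nabla_\kappa\varphi(0,\cdot)=\Psi/2$.

**Concentration.** By symmetry, the law of $\mathcal Z$ given $(O,V)$ does not depend on $(O,V)$. Apply the Poincaré inequality to all the Gaussian noises, with the sources represented by (3). Writing $\hat O(\beta,\kappa)$ for the posterior mean of $O$, we get
$$\operatorname{Var}\log\mathcal Z\le D\sum_t(\kappa_t+\lambda_t\beta_t)+D\|K_0\|\;\mathbb E\|\hat O(\beta,\kappa)-\hat O(0,0)\|_F^2 .$$
Revealing the missing labels bounds the last expectation by $\mathbb E\|\hat O(0,\kappa')\|_F^2-\mathbb E\|\hat O(0,0)\|_F^2$, with $\kappa'_t=\kappa_t+\lambda_t\beta_t$. This is $o(D)$ by Proposition 5.1. Hence $\operatorname{Var}\log\mathcal Z=o(D^2)$.

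By (14), the average of $\|\hat U_t\|^2$ over a window $[\kappa_t,\kappa_t+\delta]$ then has vanishing variance. Since $\hat U_t$ is a martingale, this average is within $2\sqrt{Q_t(\kappa_t+\delta)-Q_t(\kappa_t)}$ in $L^1$ of the value at $\kappa_t$. Let $D\to\infty$, then $\delta\to0$, and use convexity. Wherever $\partial_{\kappa_t}\varphi$ exists, we obtain
$$\|\hat U_t\|^2\to2\,\partial_{\kappa_t}\varphi\quad\text{in probability}.\tag{16}$$

**Cavity argument.** This step is the second moment computation of Lelarge and Miolane (2019) and Nguyen and Couillet (2023). Let $L_u$ be the density of $\mathcal N(u,\sigma_t^2I)$ with respect to $\mathcal N(0,\sigma_t^2I)$. In $L^2$ of the latter law, $\langle L_u,L_{u'}\rangle=e^{\lambda_t\langle u,u'\rangle}$.

For independent posterior samples $U^1,U^2$ of $U_t$, the mean square deviations of $\langle U^1,U^2\rangle$ and $\langle U^1,\hat U_t\rangle$ from $\|\hat U_t\|^2$ are at most $3\|\Sigma_t\|_F$. Hence
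$$\big\|\mathbb E[L_{\pm U_t}\mid\mathcal D]-L_{\pm\hat U_t}\big\|_{L^2}^2=O\big(\|\Sigma_t\|_F^{1/2}\big).\tag{$*$}$$
By (15), the expectation of this error vanishes on average over any interval of $\kappa_t$.

Let $H_t(q)$ be the divergence from $\mathcal N(0,1)$ of the even mixture of $\mathcal N(\pm\sqrt{\lambda_tq},1)$. The I-MMSE relation (Guo et al., 2005) gives $H_t'(q)=\frac{\lambda_t}2F(\lambda_tq)$. The map $p\mapsto\int p\log p$ is uniformly continuous on $L^2$-bounded sets of densities. So, by $(*)$, one more unlabeled point raises $\mathbb E\log\mathcal Z$ by $\mathbb EH_t(\|\hat U_t\|^2)$, up to an error that vanishes on average in $\kappa_t$.

Sum over the points and use (16). For each $t$ and every fixed value of the other variables,
$$\partial_{\beta_t}\varphi=H_t(2\,\partial_{\kappa_t}\varphi)\qquad\text{for almost every }(\beta_t,\kappa_t).$$

**Identification of the limit.** With $\xi=\xi(\beta,\kappa)$, define
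$$\tilde\varphi(\beta,\kappa)=\varphi(0,\xi)+\sum_t\beta_t\Big[H_t(\Psi_t(\xi))-\tfrac12\Psi_t(\xi)A_t(\xi)\Big].$$
From (13) and $H_t'(\Psi_t)=A_t/2$, we get $d\tilde\varphi=\sum_t\big(\frac12\Psi_t\,d\kappa_t+H_t(\Psi_t)\,d\beta_t\big)$. Thus $\tilde\varphi$ solves the same equations, is convex in each $\kappa_t$, and equals $\varphi$ at $\beta=0$.

Fix $t$ and the other variables, and suppose that $w=\varphi-\tilde\varphi$ vanishes at $\beta_t=0$. Almost everywhere, $\partial_{\beta_t}|w|=v\,\partial_{\kappa_t}|w|$, where
$$v=2\int_0^1H_t'\big(2\theta\,\partial_{\kappa_t}\varphi+2(1-\theta)\,\partial_{\kappa_t}\tilde\varphi\big)\,d\theta$$
lies in $[0,\lambda_t]$ and is nondecreasing in $\kappa_t$. For $0<\varepsilon<y$, integration by parts gives $\int_\varepsilon^yv\,\partial_{\kappa_t}|w|\,d\kappa_t\le\lambda_t|w|(y)$. Hence $\int_\varepsilon^{y-\lambda_t\beta_t}|w|\,d\kappa_t$ is nonincreasing in $\beta_t$, and $w=0$.

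Switching on $\beta_1,\dots,\beta_r$ one at a time gives $\varphi=\tilde\varphi$. By (16), $\|\hat U_t\|^2\to\Psi_t(\xi(\beta,\kappa))$ in probability whenever all coordinates of $\kappa$ are positive.

### 6.2 Bayes risk and optimal algorithm

By $(*)$, the Bayes risk of task $t$ given $\mathcal D(\beta,\kappa)$ is
$$\mathbb E\big[1-\Phi(\sqrt{\lambda_t}\,\|\hat U_t\|)\big]+O\big(\mathbb E\|\Sigma_t\|_F^{1/4}\big).$$
So, after averaging over any interval of $\kappa_t$, it converges to the average of $1-\Phi(\sqrt{\lambda_t\Psi_t(\xi)})$. The risk is monotone in $(\beta,\kappa)$ and this limit is continuous. Hence the convergence holds without averaging, locally uniformly.

Given the numbers of labels, the original model is an instance of $\mathcal D(\beta,\kappa)$. Its parameters converge in probability to those given after (13). This proves part i) of the Result.

The rule $\operatorname{sgn}\langle Y_{\rm new},\tilde Oa_t\rangle$ has conditional error
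$$1-\Phi\big(\sqrt{\lambda_t}\,\langle Oa_t,\tilde Oa_t\rangle/\|\tilde Oa_t\|\big).$$
By Proposition 5.1, this is $1-\Phi(\sqrt{q_{ut}})+o(1)$ in probability. The algorithm uses the empirical spectrum of $K$ in place of $\nu$. Its shrinkage function is bounded by one and converges to $f$ locally uniformly on $(0,\infty)$. The substitution therefore changes $\tilde Oa_t$ by at most $\|P_\varepsilon a_t\|+o(1)$, which is negligible. ∎

## 7 CONCLUSION

We determined the Bayes risk of the multitask Gaussian mixture model with any number of labeled sources, under a bound on $\|K_0\|$. The formula for fixed $T$ remains valid exactly as long as $\sum_t\lambda_tN_t=o(D^2)$. Beyond that scale, even sources unrelated to a target act on it, through one random scalar.

Two cases are not covered: a growing number of partially labeled tasks, and unbounded $\|K_0\|$. In the first case, the law of the ridge should itself depend on the overlaps.

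## A The function $\ell$

From Section 5, this appendix uses only Lemma 5.2.

**Lemma A.1.** *i) The function $\ell$ is well defined and increasing, with $\sqrt x\le\ell(x)\le\frac12+\sqrt{x+\frac14}$. Moreover, $f(0+)^2=(1-m(0))_+$.*

*ii) It extends analytically to $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into the open first quadrant. It continues from above through each point $-\tau<-1/4$, with value $z_1$.*

*iii) For $k,x\ge0$,*
$$\frac1{k+\ell(x)}=\frac1\pi\int_0^\infty\frac{\operatorname{Im}z_1}{|k+z_1|^2}\,\frac{d\tau}{x+\tau}.\tag{17}$$

*iv) $z_1z_2\to0$ as $\tau\to0$.*

*Proof.* i) Let $z_*=\inf\{z>0:m(z)<1\}$. Then $X\le0$ on $(0,z_*]$, and $X$ increases from $0$ to $\infty$ on $(z_*,\infty)$ with $X'>0$. The bounds follow from $z^2-z\le X(z)\le z^2$. Finally, $f^2=1-m(\ell)$ and $\ell(0)=z_*$.

ii) On the closed first quadrant, $|z^2m(z)|\le|z|$. For $\theta\in[0,1]$, the function $z^2(1-\theta m(z))$ has nonpositive imaginary part on both bounding half-axes and is large at infinity. Let $\operatorname{Im}x>0$. By the argument principle, $X(z)=x$ has as many roots in the quadrant as $z^2=x$, namely one. This simple root defines $\ell(x)$ analytically.

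Near a point $x>0$ it agrees with the local inverse of $X$, so it extends by reflection. For $\tau>1/4$, the roots $z_1,z_2$ are not real, since $X\ge-1/4$ on $(0,\infty)$. They are thus simple, and the local inverse at $z_1$ gives the continuation.

iii) We use the following representation theorem (Schilling et al., 2012, Chapter 7). Suppose a function is analytic off $(-\infty,0]$, is nonnegative on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane. Then it equals a constant plus $\int(x+\tau)^{-1}d\omega(\tau)$, for a positive measure $\omega$ on $[0,\infty)$.

Apply this to $1/(k+\ell)$. Since $\ell(x)\ge\sqrt x$, the constant and $\omega(\{0\})$ vanish. As $x\to-\tau$ from above, the limit points of $\ell(x)$ solve $X=-\tau$. They are not on the imaginary axis, where $\operatorname{Im}X<0$ except at $X(0)=0$. So they belong to $\{z_1,z_2\}$. The function is therefore locally bounded up to the negative axis, and Stieltjes inversion gives (17). The case $x=0$ follows by monotone convergence.

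iv) The roots stay bounded as $\tau\to0$. Suppose both have nonzero limits along some sequence. These limits solve $m=1$, so they are real and equal to $z_*>0$. But $X'(z_*)>0$, so $X+\tau$ has only one root near $z_*$, a contradiction. ∎

## B Proofs of the corollaries

**Corollary 4.1.** The function $y\mapsto y/(1+ky)$ is increasing and strictly concave, and $\mathbb E\Lambda^{-1}\le1$ by (2). Jensen's inequality gives $\mathbb E(k+\Lambda)^{-1}\le1/(1+k)$, with equality only if $\Lambda=1$ almost surely. In that case $\rho$ is the point mass at $X(1)=\int\frac k{1+k}d\nu$. Its mean is also $\int(k^2+k)\,d\nu$, which forces $\nu=\delta_0$.

For the upper bound, Lemma A.1(i) and Jensen's inequality give $\mathbb E\Lambda\le1+\bar k$. Hence $\mathbb E(k+\Lambda)^{-1}\ge1/(k+1+\bar k)$.

Finally, a larger overlap function gives a larger solution of (13), by monotone iteration. By (12), at least half of the squared norm of $a_t$ lies on eigenvalues in a fixed compact subset of $(0,\infty)$. If $\nu\ne\delta_0$, then $\psi(k)-k/(1+k)$ is bounded below by a positive constant on that set. ∎

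**Corollary 4.2.** Here $a_1$ is an eigenvector of $K(\xi)$, so $q_{u1}=\lambda_1\psi(\xi_1)$ with $0<\xi_1\le\alpha_1\lambda_1$. By (2), $\psi(0+)=(1-m(0))_+$. ∎

**Corollary 4.3.** If $m(0)\ge1$, then (2) gives $\psi(k)/k=\mathbb E[\Lambda^{-1}(k+\Lambda)^{-1}]$. Otherwise $\psi(0)>0$. In both cases $\psi(k)/k$ increases to $\chi$ as $k\downarrow0$.

On the span of the targets, $K(\xi)=\sum_{s\le r}\xi_sa_sa_s^\top$, so $a_t^\top K(\xi)a_t=\sum_sC_{st}^2\xi_s$. The nonnegative matrix $P=(\alpha_t\lambda_t^2C_{ts}^2)_{t,s}$ is similar to $R$.

Since $F(q)\le q$, equation (13) gives $\xi\le\kappa+\chi P\xi$. If $\chi\|R\|<1$, it follows that $\xi\to0$ as $\kappa\to0$.

Conversely, $\xi$ decreases with $\eta$. Suppose its limit is $0$. For any $\chi'<\chi$ and small $\eta$, equation (13) gives $\xi\ge\chi'P\xi$ with $\xi>0$. Hence $\chi'\|R\|\le1$. So if $\chi\|R\|>1$, some $\xi_t$ has a positive limit, and by (1) so does $q_{ut}$.

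When $m(0)\ge1$, we have $\chi=1+\operatorname{Var}(\Lambda^{-1})$. This exceeds $1$ unless $\Lambda=1$ almost surely, that is, unless $\nu=\delta_0$. ∎

## C Special cases

Let $\nu=\gamma\delta_\kappa+(1-\gamma)\delta_0$, as in Section 4.1.

**Large samples.** As $\kappa\to\infty$, the singular values of $J/\kappa$ approach those of $K/\kappa$, and $|\ell(x)-\sqrt x|\le1$. So $\Lambda/\kappa$ converges in law to $\gamma\delta_1+(1-\gamma)\delta_0$, and
$$\kappa\big(1-\psi(\kappa)\big)\to1-\gamma/2 .$$
This is the limiting ratio of $TD-T(T+1)/2$, the dimension of the set of orthonormal $T$-frames, to $TD$.

**Nearly noiseless sources.** Let $\gamma<1$. We have $\Lambda\ge z_*$, with equality on an event of probability at least $1-\gamma$. Hence $(1-\gamma)/z_*^2\le\chi\le1/z_*$. As $\kappa\to\infty$, $z_*\to1-\gamma$ and so $\chi\to1/(1-\gamma)$. Corollary 4.3 then gives the usual threshold in dimension $(1-\gamma)D$, as it should.

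**The critical point.** Let $\gamma=\kappa=1$. Then $z_1$ solves $z^3+\tau z+\tau=0$. If $-y$ is the real root, then $\tau=y^3/(1-y)$, $2\operatorname{Re}z_1=y$ and $|z_1|^2=y^2/(1-y)$. Formula (8) becomes
$$\psi(1)=\frac1{2\pi}\int_0^1y(3-2y)\sqrt{\frac{3+y}{1-y}}\,dy=\frac{9\sqrt3}{4\pi}-\frac23\approx0.574,$$
against $1/2$ for a task learned alone.
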